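# A sharp threshold for unpaired measurement integration with random experiments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two measurements $X$ and $Y$ are never made on the same individual. Each is observed with an experiment label $L$ that is independent of $Y$ given $X$, and the goal is to learn the "link," the law of $Y$ given $X$. Simulations by Loper *et al* (2019) suggest that deterministic links need relatively few experiments. We determine how few when $X$ takes $N\to\infty$ values and the experiments weight these values by i.i.d. positive variables, whose law $\mu$ has bounded density and finite variance. For a link that merges values into classes of fixed size $s\ge2$, there is an all-or-nothing threshold at $(\log N)/I_s(\mu)$ experiments. Here $I_s(\mu)$ is the least mutual information of a martingale coupling from the mean of $s$ weights to a single weight. Below the threshold, any method valid for all links gives nearly vacuous intervals for almost all nonzero entries, at every sample size. Above it, any given link with at most $s$ nonzero entries per column is identified up to vanishing average error. Both statements hold with high probability over the weights. For experiments drawn uniformly from the simplex, $1/I_s$ lies between $2s-7/3$ and $2s$. Widely spread log-uniform weights bring it below $6s/\pi^2$, and no law in our class brings it below $s/6$.

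## 1 Introduction

The marginal laws of two variables say little about their joint law. Loper *et al* [1] obtain more from a side variable $L$ that makes $L-X-Y$ a Markov chain. In their application $X$ is a fine cell type, $Y$ is a coarse label from a second technology, and $L$ records the experiment that selected the cell. With fewer experiments than types, the link from $X$ to $Y$ is unidentifiable in general, so they bound its entries by "Markov Link Intervals." Their simulations nevertheless recover the link $Y=X$ on 20 types from 15 random experiments, and they conclude that deterministic links are among the easiest to estimate.

The case $Y=X$ is special: by a convexity argument going back to Blackwell [2], two generic experiments identify it. This paper treats links in which several types share a label, as in the cell-type application. We find the number of random experiments required, including the leading constant.

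The closest earlier results concern one sparse vector. Donoho and Tanner [3, 4] show that about $2s\log(N/d)$ Gaussian measurements recover a nonnegative $s$-sparse vector of length $N$, when $N$ is subexponential in the number $d$ of measurements. Conic geometry gives such thresholds in general [5], and when $d$ is proportional to $N$ they do not depend on the law of the entries [6]. In our problem $N$ is exponential in $d$, and the columns of the link are tied together by its row sums. Both features affect the constant. Our regime is that of Dyer, Füredi and McDiarmid [7] and Gatzouras and Giannopoulos [8], where a Chernoff exponent determines when a random polytope contains a typical point. Here that exponent is replaced by the value of the martingale Schrödinger bridge, a problem studied by Nutz and Wiesel [9].

A deterministic link is also an instance of the pooled data problem [10, 11], and thresholds of the form $(\log N)/(\text{information})$ are familiar from database alignment [12]. In those problems the decoder knows that the unknown is an assignment. Markov Link Intervals make no such assumption, so they must rule out every fractional alternative.

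Our main step is to construct such an alternative. Below the threshold we build a link that has exactly the same observable distribution as the truth and almost no mass in common with it. Above the threshold, duality excludes all distant alternatives. We then bound the constant for the design of [1] and for the best i.i.d. design.

## 2 Formal problem statement and notation

Let $L,X,Y$ take $N_L,N_X,N_Y$ values, with law $p_L(\ell)\alpha_{\ell x}\beta_{xy}$ and $p_L>0$. The *design* $\alpha$ and the *link* $\beta$ are right-stochastic matrices. We observe $n$ copies of $(L,X)$ and $m$ copies of $(L,Y)$, all independent.

The likelihood envelope $\hat\Theta$ of [1] consists of the parameters whose log-likelihood is within $\log(n+m)$ of the maximum. The Markov Link Interval for $\beta_{xy}$ runs from the least to the greatest value of that entry on $\hat\Theta$. Theorem 4 of [1] applies when the alphabets are fixed and $n\asymp m\to\infty$. It says that $\hat\Theta$ contains the truth with probability tending to one, and that $(p_L,\alpha,\alpha\beta)$ is estimated consistently, uniformly over $\hat\Theta$.

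Call a law $\mu$ on $(0,\infty)$ *regular* if it has a bounded density and finite variance. A *$\mu$-design* is
$$\alpha_{\ell x}=\xi_{\ell x}\Big/\sum_{x'}\xi_{\ell x'},\qquad \xi_{\ell x}\ \text{i.i.d. with law }\mu .$$
Exponential weights make the rows uniform on the simplex, as in the simulations of [1]. Write $\xi_x=(\xi_{\ell x})_\ell$. A link $\beta'$ is *equivalent* to $\beta$ if $\alpha\beta'=\alpha\beta$, that is,
$$\sum_x\beta'_{xy}\,\xi_x=\sum_x\beta_{xy}\,\xi_x\quad\text{for all }y.\tag{1}$$
Equivalent links give the data the same law. As in [1], we measure error by the average total variation between rows,
$$\mathrm{TV}(\beta,\beta')=\frac1{N_X}\sum_{x,y}(\beta_{xy}-\beta'_{xy})_+\in[0,1].$$

A link is *$s$-sparse* if each column has at most $s$ nonzero entries. It is *$s$-to-1* if $\beta_{xy}=1\{y=f(x)\}$ and each class $f^{-1}(y)$ has exactly $s$ types. Throughout, $s\ge2$ and a regular $\mu$ are fixed, $N_X\to\infty$, and the true link is chosen before the design is drawn. "With high probability" means with probability tending to one. Logarithms are natural.

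Let $\nu$ be the law of the mean of $s$ independent draws from $\mu$. Define
$$I_s(\mu)=\inf\big\{I(U;V):\ U\sim\mu,\ V\sim\nu,\ \mathbb E[U\mid V]=V\big\},$$
where $I$ is mutual information. The infimum is attained, by weak compactness and lower semicontinuity. It is positive because independent variables violate the constraint, and it is finite by Theorem 4 below.

## 3 The number of experiments needed to identify β

We begin with the lower bound.

**Theorem 1 (Too few experiments).** *Fix $\epsilon\in(0,1)$ and draw a $\mu$-design with $N_L\le(1-\epsilon)(\log N_X)/I_s(\mu)$.*

1. *Let $\beta$ be $s$-to-1. With high probability there is an equivalent link $\beta'$ in which all but $o(N_X)$ rows have every entry at most $N_X^{-c}$, where $c=c(\mu,s,\epsilon)>0$. In particular, $\mathrm{TV}(\beta,\beta')=1-o(1)$.*
2. *Fix $b>0$, and let $\beta$ have at least $bN_X$ columns that each contain $s$ entries of size at least $b$. With high probability there is an equivalent link with $\mathrm{TV}(\beta,\beta')\ge b^3-o(1)$.*

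Since the equivalence is exact, neither more data nor a different method can help.

**Corollary 2 (Vacuous intervals).** *Fix a design for which the conclusion of Theorem 1(1) holds. For all but $o(N_X)$ types $x$, any interval for $\beta_{x,f(x)}$ with coverage at least $1-\eta$ under every link contains $[N_X^{-c},1]$ with probability at least $1-2\eta$. This holds for all $n,m$, even if $\alpha$ is known. The Markov Link Intervals for these entries contain $[N_X^{-c},1]$ with probability tending to one as $n\asymp m\to\infty$.*

The constant in Theorem 1 is sharp, and the envelope of [1] attains it.

**Theorem 3 (Enough experiments).** *Fix $\epsilon>0$, let $\beta$ be $s$-sparse, and draw a $\mu$-design with $N_L\ge(1+\epsilon)(\log N_X)/I_s(\mu)$.*

1. *With high probability, every equivalent link satisfies $\mathrm{TV}(\beta,\beta')=o(1)$.*
2. *Suppose also that $L$ is uniform, $N_L=o(N_X)$, $n\asymp m$, and $n/\big(N_L(N_X+N_Y)\big)\to\infty$. Then the supremum of $\mathrm{TV}(\beta,\beta')$ over $\hat\Theta$ tends to zero in probability.*

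For an $s$-to-1 link just above the threshold, slightly more than $N_X\log N_X$ samples therefore make maximum likelihood consistent. Just below it, no sample size identifies the link.

The constant has a heuristic explanation. The data reveal a class only through the mean of its $s$ weight vectors. An alternative link must write this mean as an average of the weight vectors of other types, and it must use every type. Coordinate by coordinate, the class and its substitutes then look like a martingale coupling of $\nu$ and $\mu$. An unrelated type fits the cheapest such pattern with probability about $e^{-N_LI_s}$, so substitutes appear when $N_Xe^{-N_LI_s}$ is large. The difficulty is to satisfy all the equations (1) and all the row sums exactly, with nonnegative entries. Appendix A does this.

## 4 The threshold for particular designs

Let $\Psi$ be the digamma function.

**Theorem 4 (Size of the constant).**

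1. *For exponential weights, $\log s-\Psi(s)\le I_s\le\log(s-1)-\Psi(s-1)$. Hence $2s-\frac73<1/I_s<2s$.*
2. *For every regular $\mu$, $I_s(\mu)<6/s$.*
3. *If $\mu_\Omega$ is log-uniform on $[1,\Omega]$, then*
$$\liminf_{\Omega\to\infty}I_s(\mu_\Omega)\ \ge\ \sum_{k\ge1}\frac1{k\,(k(s-1)+1)}\ >\ \frac{\pi^2}{6s}.$$

For large $s$, changing the law of the weights thus improves on the design of [1] by a factor of at least about $\pi^2/3$. No regular law improves on it by more than a factor of 12.

Theorem 3 controls the average error. For the design of [1], individual intervals also collapse at the upper end of the window in Theorem 4(1).

**Proposition 5 (Exact columns).** *Use exponential weights and $N_L\ge2s\log N_X$. Any given column of $\beta$ with at most $s$ nonzero entries is, with high probability, shared by all equivalent links. For such a design, the Markov Link Intervals in that column shrink to the true values as $n\asymp m\to\infty$.*

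The proof treats one column alone and uses the Chernoff exponent $\log s-\Psi(s)$, in the manner of [7]. That exponent does not give the threshold of Section 3. For $s=2$ it equals $0.270\ldots$, whereas Appendix B shows $I_2>0.349$.

## 5 Consequences for cell-type experiments

A taxonomy usually has classes of several sizes. Random experiments resolve the small classes and lose the large ones.

**Corollary 6 (Critical class size).** *Let $\beta_{xy}=1\{y=f(x)\}$ for any map $f$, and draw a $\mu$-design with $N_L/\log N_X\to r\in(0,\infty)$. Let $\mathcal X_s$ be the set of types whose class has size $s$. With high probability:*

- *if $rI_s(\mu)>1$, every equivalent link has $\sum_{x\in\mathcal X_s}(1-\beta'_{x,f(x)})=o(N_X)$;*
- *if $rI_s(\mu)<1$, some equivalent link has $\sum_{x\in\mathcal X_s}\beta'_{x,f(x)}=o(N_X)$.*

For exponential weights, the first case holds when $s\le r/2$ and the second when $s\ge r/2+7/6$.

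Two restrictions matter in applying the lower bound. First, it concerns independent weights. An experimenter who can arrange $\alpha_{\ell x}\propto x^{\ell-1}$ identifies every $s$-sparse link with $2s+1$ experiments, by the cyclic polytope construction [3]. Second, it concerns methods that do not assume the link is deterministic. With that assumption and exact knowledge of the observable law, one experiment would suffice, since subset sums of the weights are almost surely distinct.

## 6 Conclusions

Under i.i.d. regular weights, identification of an $s$-to-1 link passes from nearly total failure to nearly total success at $(\log N_X)/I_s(\mu)$ experiments. In average error, the likelihood envelope of [1] succeeds as soon as any generally valid method can. The remaining room for improvement lies in the design, and among these designs it is a constant factor. We have not determined $\sup_\mu sI_s(\mu)$, which lies between $\pi^2/6$ and $6$. We also leave open growing $s$, weights with atoms, and the exact threshold for individual intervals.

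## A Details of the equivalent link

We first modify a nearly optimal martingale coupling so that it overshoots its target slightly. Products of this coupling give an approximate link, in the spirit of Wyner's soft covering [13]. The overshoot lets us mix in a uniform link, whose positive entries absorb an exact linear correction. Overshooting is impossible near the ends of the support, so those weights are handled separately.

Write $\mathbf u=(u_1,\dots,u_s)$ for a tuple, $\bar u$ for its mean, and $P=\mu^{\otimes s}$. For an exchangeable law $Q$ on tuples, let $\mu_Q$ and $\nu_Q$ be the laws of $u_1$ and $\bar u$. Let $a_Q$ and $\sigma_Q^2$ be the mean and variance of $u_1$. A *$\kappa$-kernel* for $Q$ is a bounded function $k\ge0$ satisfying, almost everywhere,
$$\int k(u,v)\,\mu_Q(du)=\int k(u,v)\,\nu_Q(dv)=1,\qquad \int k(u,v)(u-a_Q)\,\mu_Q(du)=\frac{v-a_Q}{1-\kappa}.\tag{2}$$
When $Q=P_t$ we use the subscript $t$.

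**Lemma 7 (Decomposition).** *Let $J>I_s(\mu)$ and $\eta>0$. There are $\kappa\in(0,\frac12]$ and a countable partition, up to a null set, into permutation-invariant sets $T_0,T_1,\dots$ with the following properties. Put $p_t=P(T_t)>0$ and $P_t=P(\cdot\mid T_t)$.*

1. *$1-p_0<\eta$ and $\sum_tp_t\log(1/p_t)<\eta$.*
2. *$P_0$ has a $\kappa$-kernel $k_0\ge\kappa$ that depends on $u$ only through a finite partition, and $\iint k_0\log k_0\,d\mu_0\,d\nu_0<J$.*
3. *For $t\ge1$, $P_t$ has a $\kappa$-kernel $k_t\le2$.*
4. *$|u_1-a_t|/\sigma_t$ is bounded under $P_t$, uniformly in $t$.*

*Proof.* Rescale so that $\mu$ has density at most 1, and let $F$ be its distribution function. The parameter $\delta>0$ below will be taken sufficiently small.

*Step 1: a gap between quantiles.* For exchangeable $Q\ll P$, let $U_Q,V_Q$ be the quantile functions of $\mu_Q,\nu_Q$, and set $\Delta_Q(q)=\int_0^q(V_Q-U_Q)$. Put $w=U_Q(q)$ and $A=\{\bar u\le V_Q(q)\}$, so that $Q(A)=q$. Exchangeability gives $\int_0^qV_Q=\mathbb E_Q[u_1;A]$, while $\int_0^qU_Q=qw-\mathbb E_Q(w-u_1)_+$. Therefore
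$$\Delta_Q(q)\ge\mathbb E_Q[(u_1-w)_+;A]\ge\tfrac1s\,\mathbb E_Q[(\max_iu_i-w)_+;A].\tag{3}$$
By reflection, also $\Delta_Q(q)\ge\frac1s\mathbb E_Q[(w-\min_iu_i)_+;A^c]$.

Take $Q=P$ and $q\le\frac12$. The event $\max_iF(u_i)\le6q/5$ has probability at most $(6q/5)^2\le3q/4$. Outside it, $\max_iu_i-w\ge q/5$. Using (3) and its reflection,
$$\Delta_P(q)\ge\min(q,1-q)^2/(20s).\tag{4}$$

*Step 2: rearranging a coupling.* Choose a martingale coupling $(U,V)$ with $I(U;V)<J$. Apply the two distribution functions to get uniform variables $(R,R')$, with joint law $\rho$. Mark the pair if it lies outside $[\delta,1-\delta]^2$, and otherwise mark it with probability $\delta$. The marked part has mass at most $5\delta$. Replace this part by the monotone coupling of its own marginals, and call the resulting law $\rho^*$. Define
$$\Gamma_Q(q)=\mathbb E_{\rho^*}[V_Q(R')-U_Q(R);\ R'\le q].$$
Both marginals of the marked part equal Lebesgue measure outside $[\delta,1-\delta]$. So under $\rho^*$ we have $R=R'$ whenever $R'$ lies outside this interval. Hence $\Gamma_Q(q)=\Delta_Q(q)$ for $q\notin(\delta,1-\delta)$.

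Among measures with given marginals, the monotone coupling minimizes the integral of $U_P(R)1\{R'\le q\}$. The marked part contains $\delta\rho$. Compare with the rearrangement that moves only $\delta\rho$ to the diagonal. The remaining $(1-\delta)\rho$ contributes zero by the martingale property, so $\Gamma_P\ge\delta\Delta_P$. By (4),
$$\Gamma_P\ge\delta^3/(20s)\quad\text{on }[\delta,1-\delta].\tag{5}$$

*Step 3: the set $T_0$.* Put $\tau=\delta^4$. Let $\mu'$ be $\mu$ conditioned on $[0,1/\tau]$, with distribution function $F'$. Its density is at most 2. Define
$$T_0=\{\mathbf u\in[0,1/\tau]^s:\ \max_iF'(u_i)>\tau,\ \min_iF'(u_i)<1-\tau\}.$$
Finite variance and $s\ge2$ give $P(T_0^c)=O(\tau^2)$. By Cauchy–Schwarz, conditioning on $T_0$ moves $\mu$ and $\nu$ by $O(\tau)$ in 1-Wasserstein distance, which is the $L^1$ distance between quantile functions. Thus $\sup|\Gamma_{P_0}-\Gamma_P|=O(\tau)$, and (5) gives $\Gamma_{P_0}\ge\tau$ on $[\delta,1-\delta]$.

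Now let $q\le\delta$ and $w=U_{P_0}(q)$. Since $\mu_0\ge(1-\tau)\mu'$, we have $F'(w)\le2q$. Put $q'=\max(3q,\tau)$. The event $\max_iF'(u_i)\le q'$ has $P_0$-probability zero if $q'=\tau$, and at most $2(3q)^2\le q/2$ otherwise. Outside it, $\max_iu_i-w\ge(q'-2q)/2\ge\tau/6$. So (3) gives $\Delta_{P_0}(q)\ge q\tau/(12s)$. The case $q\ge1-\delta$ is symmetric. With $h=\tau/(24s)$, we have shown
$$\Gamma_{P_0}(q)\ge2h\min(q,1-q)\quad\text{for all }q.\tag{6}$$

*Step 4: the kernel $k_0$.* Under $\rho^*$, define
$$U^\circ=U_{P_0}(R),\quad V^\circ=V_{P_0}(R'),\quad Z=\lfloor U^\circ/h\rfloor,\quad \hat U=\mathbb E[U^\circ\mid Z],\quad W=\mathbb E[\hat U\mid R'].$$
As $V^\circ$ is bounded, we can choose $\kappa\in(0,\frac12]$ so that $V^+=a_0+(V^\circ-a_0)/(1-\kappa)^2$ is within $h$ of $V^\circ$. Both $V^+-V^\circ$ and $\hat U-U^\circ$ are centered and bounded by $h$. Hence (6) gives $\mathbb E[V^+-W;R'\le q]\ge0$ for all $q$.

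For real $r$, the event $\{V^+\le r\}$ is almost surely of the form $\{R'\le q\}$. Therefore
$$\mathbb E(r-V^+)_+\le\mathbb E[r-W;R'\le q]\le\mathbb E(r-W)_+.$$
The means agree, so $V^+$ precedes $W$ in convex order. By Strassen's theorem [14], their laws have a coupling with $\mathbb E[W\mid V^+]=V^+$. Glue it to the law of $(W,Z)$ to form a Markov chain $V^+-W-Z$. In this chain $\mathbb E[\hat U\mid V^+]=V^+$ and $I(Z;V^+)\le I(Z;W)\le I_{\rho^*}(Z;R')$.

Let $\chi$ be the indicator of the mark. Conditioning on $\chi$ changes a mutual information by at most its entropy $H(\chi)$. The unmarked parts of $\rho$ and $\rho^*$ agree, and $Z$ takes at most $1+1/(\tau h)$ values. Hence
$$I_{\rho^*}(Z;R')\le I(U;V)+2H(\chi)+5\delta\log\big(1+1/(\tau h)\big)=I(U;V)+O\big(\delta\log(1/\delta)\big)<J.$$
In the glued chain, recover $V^\circ$ from $V^+$. Let $k'(u,v)$ be the density of $(Z,V^\circ)$ with respect to the product of its marginals, evaluated at $(\lfloor u/h\rfloor,v)$. It is bounded because $Z$ takes finitely many values. Then $k_0=\kappa+(1-\kappa)k'$ satisfies (2), and convexity of $k\log k$ gives property 2.

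*Step 5: the other tuples.* Label a tuple by
$$j=\lfloor\log_2(\max u_i-\min u_i)\rfloor,\qquad j'=\lfloor12s\,\bar u/2^j\rfloor.$$
The bounded density and finite mean give $\mathbb E|j|<\infty$ and $\mathbb E\log(1+j')<\infty$, so the label has finite entropy. Let $T_1,T_2,\dots$ be the non-null intersections of its level sets with $T_0^c$. Since $P(T_0^c)\to0$ as $\delta\to0$, dominated convergence gives property 1.

On such a set $T_t$,
$$|\bar u-a_t|\le2^j/(12s),\qquad|u_1-a_t|\le3\cdot2^j,\qquad\sigma_t^2=\tfrac1s\sum_i\mathbb E_{P_t}(u_i-a_t)^2\ge4^j/(2s).$$
Thus $k_t(u,v)=1+(u-a_t)(v-a_t)/((1-\kappa)\sigma_t^2)$ lies in $[0,2]$ and satisfies (2). These bounds also give property 4 for $t\ge1$. For $t=0$ it holds because $T_0$ is bounded. □

Write $d=N_L$. The *block* of a class is the $d\times s$ array of weights of its types.

**Lemma 8 (One group of classes).** *Fix the objects of Lemma 7 with $\eta<\frac12$, and fix $C_0$. Let the word $(t_1,\dots,t_d)$ have at most $\eta d$ nonzero letters. Draw $M$ blocks independently from $\mathbf P=\bigotimes_\ell P_{t_\ell}$, where $e^{d(J+3\eta)}\le M\le e^{C_0d}$. With probability $1-o(1)$, the $s$-to-1 link on these blocks has an equivalent link in which a fraction $1-o(1)$ of the rows have all entries at most $e^{-\eta d}$. Here $d\to\infty$, uniformly in the word and in $M$.*

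*Proof.* Constants $c,C>0$ may change between lines but do not depend on $d$, $M$ or the word. For blocks $A,A'$ and $i\le s$, put
$$K_i(A,A')=\prod_\ell k_{t_\ell}(A_{\ell i},\bar A'_\ell),$$
where $\bar A'_\ell$ is the mean of row $\ell$. Under the law $K_i\cdot\mathbf P\otimes\mathbf P$, both blocks have law $\mathbf P$. Given either block, the rows of the other are independent.

*Step 1: a nearly invariant set.* The law $k_0(u_i,\bar u')P_0(d\mathbf u)P_0(d\mathbf u')$ defines a Markov kernel in each direction. Each preserves $P_0$ and dominates $\kappa P_0$, so it contracts $L^1$ distances between probability measures by the factor $1-\kappa$.

Fix a small $\gamma>0$. By property 2, we can split $T_0$ into finitely many cells such that, within a cell, each function $k_0(u_i,\cdot)$ is unchanged and $k_0(\cdot,\bar u)$ varies by at most $\kappa\gamma/2$ uniformly. At least $d/2$ rows have $t_\ell=0$. Call a block *good* if the cell frequencies of these rows are within $\gamma$ of the $P_0$-probabilities in $\ell^1$. Hoeffding's inequality gives $\mathbf P(\text{not good})\le Ce^{-cd}$.

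Condition on either block, and suppose it is good. Replacing each of its rows with $t_\ell=0$ by $P_0$ conditioned on that row's cell gives an average law within $\gamma$ of $P_0$. This replacement changes the image under the kernel by at most $\kappa\gamma/2$. So the expected cell frequencies of the other block are within $(1-\kappa)\gamma+\kappa\gamma/2<\gamma$ of their targets. By Hoeffding's inequality, the other block is good except with conditional probability $Ce^{-cd}$.

Similarly, the conditional mean of $\log k_0$, averaged over these rows, is $\iint k_0\log k_0\,d\mu_0d\nu_0+O(\gamma)$. This is bounded strictly below $J$ when $\gamma$ is small. Since $\log k_0$ is bounded and the other factors are at most 2, we get $K_i\le e^{d(J+\eta)}$ except with conditional probability $Ce^{-cd}$.

Let $\tilde K_i$ equal $K_i$ when both blocks are good and $K_i\le e^{d(J+\eta)}$, and zero otherwise. We have shown that, with either argument fixed and good, the $\mathbf P$-integral of $K_i-\tilde K_i$ in the other is at most $Ce^{-cd}$.

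*Step 2: an approximate link.* For a type $x$ and a class $y$, define
$$z_x=\Big(1,\ \big((\xi_{\ell x}-a_{t_\ell})/\sigma_{t_\ell}\big)_{\ell\le d}\Big)\in\mathbb R^{1+d},\qquad g_y=\sum_{f(x)=y}z_x.$$
The entries of $z_x$ are bounded by $C$, and $\mathbb Ez_xz_x^{\mathsf T}$ is the identity. If $x$ is column $i$ of its block, set $\tilde\beta_{xy}=\tilde K_i(A_{f(x)},A_y)/(M-1)$ for $y\ne f(x)$, and set $\tilde\beta_{x,f(x)}=0$. Call types and classes good if their blocks are. Let $e_0=(1,0,\dots,0)$.

With high probability, for all good $x$ and $y$,
$$\sum_{y'}\tilde\beta_{xy'}=1+O(e^{-cd}),\qquad\sum_{x'}\tilde\beta_{x'y}z_{x'}=\frac{g_y-\kappa se_0}{1-\kappa}+O(e^{-cd}),\tag{7}$$
where errors are entrywise. To see this, condition on the block of $x$, or on that of $y$. By (2) and Step 1, the conditional means are as stated. Each coordinate is an average of $M-1$ independent terms whose size and variance are at most $Ce^{d(J+\eta)}$. Bernstein's inequality bounds the probability of a deviation $e^{-\eta d/2}$ by $2\exp(-ce^{\eta d})$, and there are $O(Md)$ averages.

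By the Markov and Hoeffding inequalities, with high probability the number of good classes is $M'=M(1-O(e^{-cd}))$, and
$$\Sigma:=\frac1{M'}\sum_{x\text{ good}}z_xz_x^{\mathsf T}=s\,\mathrm{Id}+O(e^{-cd})\quad\text{entrywise}.\tag{8}$$

*Step 3: the exact correction.* Restrict to good types and classes. Normalize the rows of $\tilde\beta$ to sum to one. This preserves (7), because the column sums are bounded. Set
$$\beta^\circ_{xy}=(1-\kappa)\tilde\beta_{xy}+\frac\kappa{M'},\qquad r_y=g_y-\sum_x\beta^\circ_{xy}z_x.$$
By (7) and the first column of (8), $r_y=O(e^{-cd})$ entrywise. Since $\beta^\circ$ is right-stochastic, $\sum_yr_y=0$ exactly. Define
$$\beta'_{xy}=\beta^\circ_{xy}+\frac1{M'}\,z_x^{\mathsf T}\Sigma^{-1}r_y.$$
The correction is $O(de^{-cd}/M')$, which is less than $\kappa/M'$ for large $d$. So $\beta'\ge0$. Its rows sum to one, its entries are $O(e^{-2\eta d})$, and $\sum_x\beta'_{xy}z_x=g_y$. Since $\xi_x$ is the same linear function of $z_x$ for every $x$, equation (1) follows. On the blocks that are not good, keep the original link. □

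## B Proofs

**Theorem 1 (Too few experiments).**

*Proof.* Adding experiments only shrinks the set of equivalent links, so assume $d=\lfloor(1-\epsilon)(\log N_X)/I_s\rfloor$. Choose $J>I_s$ and $\eta\in(0,\frac12)$ with $J+5\eta<I_s/(1-\epsilon)$, and apply Lemma 7.

1. Eventually there are at least $e^{d(J+5\eta)}$ classes. Give each class the word recording which set $T_t$ contains each row of its block. Call a word typical if it has at most $\eta d$ nonzero letters and probability at least $e^{-\eta d}$. By property 1 and the law of large numbers, a class has a typical word with probability $1-o(1)$.

   There are at most $e^{\eta d}$ typical words, each with expected count at least $e^{d(J+4\eta)}$. By Chebyshev's inequality, with high probability each occurs at least $e^{d(J+3\eta)}$ times. Given all the words, the blocks sharing a word are independent with the law in Lemma 8. Apply that lemma to each typical word, and keep $\beta$ on groups where it fails or the word is atypical. The expected fraction of rows with an entry above $e^{-\eta d}$ is $o(1)$. Markov's inequality proves the claim.

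2. In each of the given columns, choose $s$ rows with entries at least $b$. A row is chosen at most $1/b$ times, so a greedy selection yields at least $b^2N_X/s$ columns whose chosen sets are disjoint. These define an $s$-to-1 link $\beta^1$ on at least $b^2N_X$ types. Part 1, with $\epsilon/2$ in place of $\epsilon$, gives an equivalent link $\beta^2$ on these types. Extend both by zero. Then $\beta+b(\beta^2-\beta^1)$ is a link equivalent to $\beta$, at distance at least $b^3-o(1)$. □

**Corollary 2 (Vacuous intervals).**

*Proof.* The data have the same law under $\beta$ and $\beta'$. So the interval covers both $1$ and $\beta'_{x,f(x)}\le N_X^{-c}$ with probability at least $1-2\eta$. The two links also have the same likelihood, so $\hat\Theta$ contains both whenever it contains the truth. □

The remaining proofs use a dual formula, derived as in [9, Lemma 3.3]. For bounded continuous $\phi$ and $t\ge0$, define a probability density with respect to $\mu$ by
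$$p_t(u)=e^{\phi(u)-tu-\Lambda(t)},\qquad\Lambda(t)=\log\int e^{\phi(u)-tu}\mu(du).$$

**Lemma 9 (Duality).** *$I_s(\mu)=\sup\mathbb E_P\log p_{\theta(\bar u)}(u_1)$, where the supremum is over bounded continuous functions $\phi$ and $\theta\ge0$.*

*Proof.* Let $D$ denote relative entropy. The value $I_s$ is the infimum over couplings $\rho$ of $\mu,\nu$ of
$$\sup_{\theta\in C_b}\Big\{D(\rho\|\mu\otimes\nu)+\int\theta(v)(u-v)\,d\rho\Big\}.$$
The couplings form a weakly compact convex set. The expression is convex and lower semicontinuous in $\rho$ and affine in $\theta$, so the minimax theorem exchanges the infimum and supremum. Adding a constant to $\theta$ changes nothing, so we may take $\theta\ge0$.

For a nonnegative cost $c\in L^1(\mu\otimes\nu)$, entropic transport duality ([15, Theorem 4.7], in the form used in [9, Lemma 3.3]) states that
$$\min_\rho\Big\{D(\rho\|\mu\otimes\nu)+\int c\,d\rho\Big\}=\sup_{\phi,\psi\in C_b}\Big\{\int\phi\,d\mu+\int\psi\,d\nu+1-\iint e^{\phi+\psi-c}\,d\mu\,d\nu\Big\}.$$
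For $c=\theta(v)u$, the best $\psi$ is $-\Lambda\circ\theta$. Finally, $\mathbb E\,\theta(\bar u)\bar u=\mathbb E\,\theta(\bar u)u_1$ by symmetry. □

**Theorem 3 (Enough experiments).**

*Proof.* Rescale $\mu$ to have mean 1, and write $\|a\|=\frac1d\sum_\ell|a_\ell|$. Choose $\phi,\theta$ in Lemma 9 with value $J>I_s/(1+\epsilon)$. Fix $\delta\in(0,1)$ such that $\log N_X\le d(J-5\delta)$. Put
$$\psi=-\Lambda\circ\theta,\qquad c_0=\mathbb E\,\theta(\bar u)u_1,\qquad c_1=\tfrac12\min_{\|\lambda\|_1=1}\mathbb E\Big|\sum_i\lambda_iu_i\Big|>0.$$
Then $J=\int\phi\,d\mu+\int\psi\,d\nu-c_0$.

For each column $y$, fix a set $S_y$ of exactly $s$ types containing its support. Let $v_{\ell y}$ be the mean of $\xi_{\ell x}$ over $S_y$, and define
$$h_y(a)=\frac1d\sum_\ell(\theta(v_{\ell y})-c_0)\,a_\ell.$$
Note that $|h_y(a)|\le C\|a\|$.

Call a type $x$ *typical* if $\frac1d\sum_\ell\phi(\xi_{\ell x})\ge\int\phi\,d\mu-\delta$ and $\|\xi_x\|\le1+\delta/(1+c_0)$. Each type is typical with probability $1-o(1)$. Call a column $y$ *typical* if:

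- (i) $\big\|\sum_{x\in S_y}\lambda_x\xi_x\big\|\ge c_1\|\lambda\|_1$ for all $\lambda$;
- (ii) $|h_y(\xi_x)|\le c_1\delta/4$ for $x\in S_y$;
- (iii) $h_y(\xi_x)\ge\delta$ for every typical $x\notin S_y$.

Conditions (i) and (ii) have probability $1-o(1)$ by the law of large numbers, applied uniformly over the unit sphere for (i). For (iii), we may assume $\frac1d\sum_\ell\psi(v_{\ell y})\ge\int\psi\,d\nu-\delta$. A typical $x\notin S_y$ violating (iii) then has
$$\prod_\ell p_{\theta(v_{\ell y})}(\xi_{\ell x})\ge e^{d(J-4\delta)}.$$
The product has mean one, because $\xi_x$ is independent of $(v_{\ell y})_\ell$. So such an $x$ exists with probability at most $N_Xe^{-d(J-4\delta)}\le e^{-\delta d}$. Each column is therefore typical with probability $1-o(1)$.

Let $\beta'$ be any link, and put $e_y=\sum_x(\beta'_{xy}-\beta_{xy})\xi_x$. For a typical column $y$, set $\lambda_x=\beta_{xy}-\beta'_{xy}$ for $x\in S_y$, and
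$$w_y=\sum_{x\notin S_y\text{ typical}}\beta'_{xy},\qquad r_y=\|e_y\|+\sum_{x\text{ atypical}}\beta'_{xy}\|\xi_x\|.$$
The vectors $\sum_{x\in S_y}\lambda_x\xi_x$ and $\sum_{x\notin S_y\text{ typical}}\beta'_{xy}\xi_x$ differ by at most $r_y$ in norm. Taking norms, and then applying $h_y$, gives
$$c_1\|\lambda\|_1\le2w_y+r_y,\qquad\delta w_y\le\tfrac14c_1\delta\|\lambda\|_1+Cr_y.$$
Hence $\|\lambda\|_1\le C'r_y$. Summing over columns and using $\sum_y\beta'_{xy}=1$,
$$\mathrm{TV}(\beta,\beta')\le\frac{C'}{N_X}\sum_y\|e_y\|+\frac{C'}{N_X}\sum_{x\text{ atypical}}\|\xi_x\|+\frac1{N_X}\sum_{y\text{ atypical}}\sum_x\beta_{xy}.\tag{9}$$
The last two terms do not depend on $\beta'$ and have expectation $o(1)$. For an equivalent link every $e_y$ vanishes, which proves part 1.

For part 2, Chebyshev's inequality and $d=o(N_X)$ show that with high probability $\sum_x\xi_{\ell x}\le2N_X$ for all $\ell$. Let $p$ be the true law and $p'$ the law under a member of $\hat\Theta$ with link $\beta'$. Since $L$ is uniform and $p'_{LY}=p'_{LX}\beta'$,
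$$\frac1{N_X}\sum_y\|e_y\|\le2\|p_{LX}\beta'-p_{LY}\|_1\le2\|p_{LX}-p'_{LX}\|_1+2\|p'_{LY}-p_{LY}\|_1.\tag{10}$$
Let $\hat p$ denote the empirical laws. The definition of $\hat\Theta$ gives
$$nD(\hat p_{LX}\|p'_{LX})+mD(\hat p_{LY}\|p'_{LY})\le nD(\hat p_{LX}\|p_{LX})+mD(\hat p_{LY}\|p_{LY})+\log(n+m).$$
Bounding $D$ by the $\chi^2$ divergence, the right side has expectation at most $N_L(N_X+N_Y)+\log(n+m)=o(n)$. By Pinsker's inequality, (10) tends to zero in probability, uniformly over $\hat\Theta$. Now apply (9). □

**Theorem 4 (Size of the constant).**

*Proof.* If $U$ has density $g$, then $I(U;V)\ge\mathbb E\log\big(q(U\mid V)/g(U)\big)$ for every conditional density $q$. We use this in parts 1 and 3.

1. Take $q(u\mid v)=e^{-u/v}/v$. Under a martingale coupling, the bound equals $-\mathbb E\log V=\log s-\Psi(s)$. For $s=2$, the choice $q(u\mid v)=4ue^{-2u/v}/v^2$ improves it to $4\log2-3-\Psi(1)>0.349$.

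   For the upper bound, use the coupling $(u_1,\bar u)$. The Gamma law of shape $k$ has differential entropy $H_k=k+\log\Gamma(k)+(1-k)\Psi(k)$. Thus
$$I(u_1;\bar u)=H_s-H_{s-1}=\log(s-1)-\Psi(s-1).$$
   The bounds on $1/I_s$ follow from the standard inequalities
$$\frac1{2x}<\log x-\Psi(x)<\frac1{2x}+\frac1{12x^2}<\frac1{2x-1/3}\qquad(x\ge1).$$

2. We bound a maximized likelihood ratio through its square root, a classical device [16]. Fix $\phi,\theta$ in Lemma 9, with value $J$, and put $L_t=\prod_{i\le s}p_t(u_i)$. By symmetry and Jensen's inequality,
$$sJ\le2\log\mathbb E\max_{0\le t\le\sup\theta}\sqrt{L_t}.$$
   For $t<t'$, define
$$B(t,t')=-\log\int\sqrt{p_tp_{t'}}\,d\mu=\frac12\int_t^{t'}\min(r-t,t'-r)\,\Lambda''(r)\,dr.$$
   This is continuous, and superadditive over adjacent intervals. So there is a finite grid $0=t_0<\dots<t_k\le t_{k+1}=\sup\theta$ with $B(t_j,t_{j+1})=1/s$ for $j<k$ and $B(t_k,t_{k+1})\le1/s$.

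   If $t=(1-\lambda)t_j+\lambda t_{j+1}$, then $p_t=p_{t_j}^{1-\lambda}p_{t_{j+1}}^\lambda e^{G(\lambda)}$, where $G$ is concave and nonnegative on $[0,1]$. Hence $G\le2G(\frac12)\le2/s$, and $\max_t\sqrt{L_t}\le e\sum_{j=0}^{k+1}\sqrt{L_{t_j}}$.

   Put $s'=\lfloor s/2\rfloor\ge s/3$ and $f_j=(\sqrt{p_{t_j}})^{\otimes s'}\in L^2(\mu^{\otimes s'})$ for $j\le k$. Superadditivity gives $\langle f_i,f_j\rangle\le e^{-|i-j|/3}$, so the Gram matrix has norm at most $\coth\frac16$. Therefore
$$\sum_{j\le k}\mathbb E\sqrt{L_{t_j}}=\sum_{j\le k}\Big(\int\sqrt{p_{t_j}}\,d\mu\Big)^s\le\sum_{j\le k}\langle f_j,1\rangle^2\le\coth\tfrac16.$$
   The last grid point contributes at most 1. So $sJ\le2+2\log(1+\coth\frac16)<5.92$.

3. Take optimal couplings, and let $(R,R')$ be any weak limit point of $(\log_\Omega U,\log_\Omega V)$. Then $R$ is uniform on $[0,1]$. A mean of $s$ positive numbers is within a factor $s$ of their maximum, so $R'$ has distribution function $r^s$. The martingale property gives $\mathbb P(U>\Omega^\epsilon V)\le\Omega^{-\epsilon}$ for every $\epsilon>0$, so $R\le R'$ almost surely. By lower semicontinuity, it suffices to bound $I(R;R')$ from below.

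   Let $G(r)=r(1-r^{s-1})^{-1/(s-1)}$, so that $G'/G=1/(r-r^s)$. Take $q(r\mid r')=G'(r)1\{r\le r'\}/G(r')$. Then
$$I(R;R')\ge\int_0^1\log G(r)\,d(r-r^s)-\int_0^1\log(r-r^s)\,dr=-\int_0^1\log(1-r^{s-1})\,dr,$$
   since integration by parts shows that the first integral is $-1$. Expanding the logarithm gives the stated series. Its $k$th term is at least $1/(sk^2)$, strictly so for $k\ge2$. □

**Proposition 5 (Exact columns).**

*Proof.* Let $S$ be a set of $s$ types containing the support of the column, and let $v_\ell$ be their mean weight in experiment $\ell$. Put $J=\log s-\Psi(s)>1/(2s)$, so that $\log N_X\le d(J-3\delta)$ for a fixed $\delta>0$. Define $h(a)=\frac1d\sum_\ell(1/v_\ell-1)a_\ell$. For $x\notin S$,
$$\mathbb E[e^{-dh(\xi_x)}\mid v]=\prod_\ell v_\ell,$$
which is at most $e^{-d(J-\delta)}$ with high probability. By Markov's inequality and a union bound, with high probability $h(\xi_x)\ge\delta$ for all $x\notin S$. A Chernoff bound also gives $\max_x\|\xi_x\|\le4$ with high probability.

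For $x\in S$, we have $h(\xi_x)\to\mathbb E[u_1/\bar u]-1=0$ in probability. For $j\in S$, put $h_j(a)=\frac1d\sum_\ell(1\{\xi_{\ell j}>1\}-e^{-1})a_\ell$. The matrix $(h_j(\xi_x))_{j,x\in S}$ tends to $e^{-1}\mathrm{Id}$. So subtracting a combination of the $h_j$ with coefficients $o(1)$ from $h$ yields a functional that vanishes at $\xi_x$ for $x\in S$ and is positive at every other $\xi_x$.

Applying this functional to (1) shows that the column of any equivalent link is supported on $S$. The vectors $(\xi_x)_{x\in S}$ are almost surely linearly independent, so the column equals that of $\beta$. The claim about intervals follows from Theorem 4 of [1] and compactness. □

**Corollary 6 (Critical class size).**

*Proof.* The derivation of (9) treats each column separately and uses no sparsity of the others. Summing only over classes of size $s$ gives the first claim. The second is trivial if $|\mathcal X_s|\le N_X/\log N_X$. Otherwise $\log|\mathcal X_s|\sim\log N_X$, and we apply Theorem 1(1) to $\mathcal X_s$, leaving the rest of the link unchanged. □
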